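\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\dd{\,\mathrm{d}}
\def\e{\mathrm{E}}
\def\p{\partial}
\def\R{\mathbb{R}}
\def\DD{\mathcal{D}}
\def\Vt{\widetilde V}
\def\logit{\mathop{\rm logit}}
\def\Var{\mathop{\rm Var}}

\begin{document}
\begin{frontmatter}

\title{Latent variables of structured factor copula models\\
with unknown linking copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the latent variables of bi-factor and other structured factor
copulas from ranks, without specifying the linking copulas or the margins.
There are $N$ observations of $D$ variables, in groups with a known pattern of
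links to independent factors. The links are stochastically increasing and come
from a super-population in which each group determines its own factors.
Proxies that are consistent for all such models exist if and only if no two
factors are linked to the same set of groups. We then obtain rates of
convergence on compact sets, under regularity conditions that allow tail
dependence. Suppose that each factor precedes those nested in it, that the
groups have comparable sizes, and that $\log N\ll D\le N^{2-\gamma}$ for some
$\gamma>0$. For Frank, Clayton, Gumbel and BB1 links whose parameters have a
bounded density on a compact set, suitably tuned proxies order every latent
variable to within $O(\sqrt{\log N/D})$. This cannot be improved even with
known links. Gaussian links behave differently. If the local links of a
bi-factor copula are Gaussian, no estimator orders a group factor to within
$N^{-1/2}$ for all global links of a given finite smoothness, however large
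$D$ is.
\end{abstract}

\begin{keyword}
bi-factor \sep factor scores \sep proxy variables \sep ranks \sep
rate of convergence \sep tail dependence
\end{keyword}
\end{frontmatter}

\section{Introduction}

A factor copula describes the dependence among many variables through a few
latent variables, with one bivariate copula for each link between an observed
and a latent variable. Krupskii and Joe \cite{KJ13,KJ15} developed these
models to allow heavier joint tails than Gaussian factor analysis does. A
linking copula cannot be inspected directly, since one of its arguments is
never observed, and the likelihood is an integral over the latent variables.
Both difficulties are eased by accurate estimates of the latent variables,
called proxies.

When each variable has a single link, a group average is an increasing
function of the latent variable plus a small error. Krupskii and Joe
\cite{KJ22} use such averages as proxies. Ghanbari et al.\ \cite{GKTW} use
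them for nonparametric estimation of 1-factor copulas, with a uniform proxy
error of order $\sqrt{\log N/D}+N^{-1/2}$. With two or more links per
variable, averages mix the factors. Fan and Joe \cite{FJ} use conditional
expectations instead, and prove their consistency for bi-factor copulas whose
links are known or lie in known parametric families. This leaves a
circularity: the proxies are wanted for choosing the families, and the
families are needed for computing the proxies. For unknown families, Fan and
Joe start from Gaussian factor scores and support the procedure by simulation.
They also suggest that proxies will work for overlapping groups.

In this paper we show when the circularity can be broken, and at what cost in
accuracy. The pattern of links is known. The links are monotone, and each
group of variables determines its own factors (Assumption \ref{as1}). There
are three main results.

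First, no smoothness is needed for consistency. A single rank-based procedure
is consistent whenever different factors are linked to different sets of
groups. For any other pattern, no procedure is consistent for all models
(Theorem \ref{th-cons}).

Second, unknown links often cost nothing in rate. We impose smoothness and
rank conditions that allow unbounded copula densities (Assumption \ref{as2}).
We work on compact sets, recover each factor up to an increasing
transformation, and use fixed tuning constants whose suitable values depend on
the model. With $p$ factors, $s$ derivatives and groups of size at least $d$,
the error is of order $\sqrt{\log N/d}+N^{-s/(s+p)}$ (Theorem \ref{th-rate}).
This holds for every factor that is not nested in another, such as the global
factor of a bi-factor copula. It holds for all factors if the nested ones come
after those that contain them, and if each has links that are either regular
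at an end of the latent scale or not of location type. For groups of
comparable size and $D\le N^{2-\gamma}$, the first term is optimal even for
known links with bounded Fisher information (Theorem \ref{th-low}(a)). The
conditions are verified for super-populations of Frank, Clayton, Gumbel and
BB1 links (Theorem \ref{th-fam}).

Third, the condition on nested factors cannot be dropped, and Gaussian links
violate it. With Gaussian local links and unknown global links, a group factor
cannot be recovered at a polynomial rate faster than $N^{-s/(2s+1)}$, whatever
the value of $D$ (Theorem \ref{th-low}(b)).

The slow rate is the one to be expected. A group factor is a conditional rank
given the global factor, so that estimating it looks like nonparametric
regression. The fast rate comes from a cancellation. If two observation
vectors have the same global factor, the probability that one exceeds the
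other in a given coordinate does not depend on the value of that factor. Such
probabilities can be estimated by counting over the $D$ coordinates. We use
them to transfer the scale of a group factor from one value of the global
factor to another.

For models with a linear predictor and a known response distribution, Chen et
al.\ \cite{CLZ} and Cui and Xu \cite{CX} characterize the identifiable
patterns and obtain rates. The pattern condition in Theorem \ref{th-cons} is
the condition of \cite{CX} with all factors orthogonal. Recovery of a
component shared by nonlinear views is studied in \cite{LT,Diet,Lyu}, and Yao
et al.\ \cite{Yao} give an algebra of identifiable sets of factors. Our Stage
1 is related to the alternating diffusion of \cite{LT}, and our Stage 2 to the
jointly smooth functions of \cite{Diet}. We also borrow inner products with
reference rows from graphon estimation \cite{ZLZ}, a sampling inequality
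\cite{NWW}, a linear program for boundaries \cite{JMR}, and the idea of lower
bounds for individual models \cite{AGK}.

Section \ref{s-model} sets out the models and Section \ref{s-proxy} defines
the first-stage proxies. Section \ref{s-rate} states the theorems. Section
\ref{s-seq} gives the later stages, and Section \ref{s-disc} lists open
questions. Proofs are in the appendices.

\section{Structured factor copula models}\label{s-model}

The latent variables $V_1,\ldots,V_p$ are independent $U(0,1)$. The observed
variables form $G$ groups of sizes $d_1,\ldots,d_G$, with $D=\sum_g d_g$ and
$d=\min_g d_g$. Group $g$ is linked to the factors in a known nonempty set
$S_g$. The sets $S_g$ are the \emph{pattern}, which is fixed. We assume that
$\Gamma_k=\{g:k\in S_g\}$ is nonempty for each $k$.

A label $\theta$, not necessarily finite-dimensional, stands for the links of
one observed variable. Let $h_{\theta k}(u|v)=\p C_{\theta k}(u,v)/\p v$ be
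the conditional cdf of its link to $V_k$. If $S_g=\{k_1<\cdots<k_m\}$, the cdf
of this variable given $V=v$ is, as in \cite{KJ13,KJ15},
\begin{equation}\label{eq-model}
 F_\theta(\cdot|v)=h_{\theta k_m}(\cdot|v_{k_m})\circ\cdots\circ
 h_{\theta k_1}(\cdot|v_{k_1}).
\end{equation}
The data have $N$ rows, with independent latent vectors
$V_i=(V_{i1},\ldots,V_{ip})$. Given the latent vectors and the labels, the
$U_{ij}$ are independent with cdfs $F_{\theta_j}(\cdot|V_i)$. We observe
$X_{ij}$, the image of $U_{ij}$ under an unknown strictly increasing function
that depends on $j$.

Let $A_k=\bigcap_{g\in\Gamma_k}S_g$. Factor $k$ is \emph{nested} if
$A_k\ne\{k\}$. The pattern is \emph{separating} if $\Gamma_1,\ldots,\Gamma_p$
are distinct. It is \emph{ordered} if $A_k\subset\{1,\ldots,k\}$ for all $k$.
An ordered pattern is separating.

\textbf{Bi-factor copula model.} Here $G\ge2$, $p=G+1$ and $S_g=\{1,g+1\}$.
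The pattern is ordered. The global factor $V_1$ is not nested, and the group
factors are.

\textbf{Overlapping groups.} The pattern $\{1,2\},\{1,3\},\{2,3\}$ is ordered
and has no nested factor. Hierarchical patterns, with the factors numbered
from the root, are also ordered.

As in \cite{FJ}, the links are sampled from a super-population.

\begin{assumption}\label{as1}
(a) The labels are independent of each other and of the latent vectors. In
group $g$ they have a law $\Pi_g$ on a standard Borel space, and
$h_{\theta k}(u|v)$ is jointly measurable.

(b) Each $h_{\theta k}(\cdot|v)$ is an increasing homeomorphism of $[0,1]$,
and $h_{\theta k}(u|\cdot)$ is strictly decreasing for $0<u<1$.

(c) Define $\mu_g(v)\in L^2(\Pi_g\otimes\mathrm{d}u)$ by
$\mu_g(v)(\theta,u)=1-F_\theta(u|v)$. Then $\mu_g$ is injective as a function
of $v_{S_g}$.
\end{assumption}

For Gaussian links, (c) says that the loadings of each group have full column
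rank, as in \cite{CLZ,CX}. This is stronger than the rank condition on the
whole loading matrix in \cite{FJ}.

Throughout, $|\cdot|$ is the maximum norm, and $c,C$ are positive constants
that do not depend on $N$ or the group sizes.

\begin{remark}
Weighted sums of normal scores need not be consistent. In a bi-factor copula
put $W_k=\Phi^{-1}(V_k)$, and let each group have two types of variables. Both
types have Gaussian global links. The local link is Gaussian for the first
type and Frank for the second. The normal scores have conditional means
$a_1W_1+b_1W_{g+1}$ and $a_2W_1+\varphi(W_{g+1})$, where $a_1,a_2,b_1>0$ and
$\varphi$ is bounded and not constant. Suppose that fixed weights on the two
types in group $g$ add to $x_g$ and $y_g$. The weighted sum has covariance
$z=\sum_g(a_1x_g+a_2y_g)$ with $W_1$, and its variance is at least
\[
 z^2+\sum_g\Var\{x_gb_1W_{g+1}+y_g\varphi(W_{g+1})\}\ge(1+c)z^2 .
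\]
Its correlation with $W_1$ is thus bounded away from one, for all weights and
all $D$. Yet Assumption \ref{as1} holds. The conditional density of the second
type is a normal density with mean $a_2w_1$ times a factor bounded away from
$0$ and $\infty$, so it determines $w_1$. The first type then determines
$w_{g+1}$. This remark concerns only the starting values in \cite{FJ}.
\end{remark}

\section{Proxies for the latent variables}\label{s-proxy}

Let $R_{ij}=N^{-1}\#\{i':X_{i'j}\le X_{ij}\}$. With $j$ ranging over group
$g$, put
\[
 Y_i=\frac1G\sum_g\frac1{d_g}\sum_{j}R_{ij},\qquad
 \widehat M_g(i,a)=\frac1{d_g}\sum_{j}\min(R_{ij},R_{aj}).
\]
The second statistic estimates $M_g(V_i,V_a)$, where
$M_g(v,w)=\langle\mu_g(v),\mu_g(w)\rangle$.

The first $n=\lceil\log\log\min(N,d)\rceil$ rows are called anchors. Let
$\varsigma$ be an independent $U(0,1)$ variable. The \emph{$g$-cell} of row
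$i$ is the vector with entries
$\lfloor2^n\{\widehat M_g(i,a)+\varsigma\}\rfloor$, $a\le n$. For a set
$\Gamma$ of groups, the \emph{$\Gamma$-class} of row $i$ consists of the rows
that share its $g$-cell for every $g\in\Gamma$. Let $\widehat P_\Gamma$
replace each entry of a vector in $\R^N$ by the average over its
$\Gamma$-class.

\textbf{Stage 1.} For factor $k$, apply the operators $\widehat P_{\{g\}}$,
$g\in\Gamma_k$, one after another to $(Y_i)$. Call the result
$(\widehat Y_{ik})$. The proxy $\Vt_{ik}$ is the proportion of rows $i'$ in
the $\Gamma_k^c$-class of row $i$ for which
$\widehat Y_{i'k}\le\widehat Y_{ik}$.

In words, we average over rows that look alike in the groups linked to $V_k$.
We then rank among rows that look alike in the remaining groups.

\section{Consistency of proxies and rate of convergence: links unknown}
\label{s-rate}

\subsection{Consistency}

\begin{theorem}[Consistency without smoothness]\label{th-cons}
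If the pattern is separating and Assumption \ref{as1} holds, then for each $k$,
\[
 N^{-1}\sum_{i=1}^N\e|\Vt_{ik}-V_{ik}|\to0
\]
as $N,d\to\infty$ at any relative rate. If the pattern is not separating, no
estimator has this property for all models that satisfy Assumption \ref{as1}.
\end{theorem}

\subsection{Rate of convergence}

Tail-dependent links are not smooth on the closed unit square. We therefore
ask for smoothness only on compact subsets of a domain that may leave out the
ends of each latent scale.

\begin{assumption}\label{as2}
There are an integer $s\ge2$ and intervals $(0,1)\subset\DD_k\subset[0,1]$,
with product $\DD$, such that the links are defined and satisfy Assumption
\ref{as1} on $\DD$. In each group $g$ the following hold.

(a) The measure with cdf $F_\theta(\cdot|v)$ is $s$ times continuously
differentiable in $v\in\DD$ in the total variation norm. On compact sets the
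derivatives are bounded uniformly in $\theta$. Also
$\p F_\theta(u|v)/\p v_k<0$ for $k\in S_g$ and $0<u<1$.

(b) The vectors $\p\mu_g/\p v_k$, $k\in S_g$, are linearly independent at each
point of $\DD$. If $v^m,v\in\DD$ and $\mu_g(v^m)\to\mu_g(v)$ weakly, then
$v^m_{S_g}\to v_{S_g}$.
\end{assumption}

Factor $k$ \emph{has an edge} if $\DD_k\ne(0,1)$. It is \emph{additive} if
there is a $C^1$ function $\tau$ on $(0,1)$, with $\tau'>0$, such that
\begin{equation}\label{eq-add}
 h_{\theta k}(u|v)=\Psi_\theta\{q_\theta(u)-\tau(v)\}
\end{equation}
for all $g\in\Gamma_k$ and $\Pi_g$-almost all $\theta$. Here $\Psi_\theta$ and
$q_\theta$ are continuous and strictly increasing. Gaussian, Frank and Clayton
links are additive, with $\tau(v)$ equal to $\Phi^{-1}(v)$, $v$ and $\log v$.

A \emph{box} is a compact product of nondegenerate intervals. Scores
$\hat\sigma_i$ \emph{resolve $V_k$ on a box $B$ to within $\delta$} if
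$\hat\sigma_i<\hat\sigma_{i'}$ for all rows $i,i'>n$ with $V_i,V_{i'}\in B$
and $V_{i'k}-V_{ik}\ge\delta$. Put
\[
 \eta=\sqrt{\log N/d}+N^{-s/(s+p)} .
\]

\begin{theorem}[Rate of convergence]\label{th-rate}
Let the pattern be separating, let Assumption \ref{as2} hold, and let
$N\to\infty$ with $\log N/d\to0$. Fix a factor $k$, a box $B\subset\DD$ and
$\alpha>0$. Suppose that
\begin{itemize}
\item[(i)] factor $k$ is not nested; or
\item[(ii)] the pattern is ordered, and every nested factor has an edge or is
not additive.
\end{itemize}
Then the tuning constants of Section \ref{s-seq} can be fixed so that the
scores $\hat\sigma_{ik}$ defined there have the following property. With
probability at least $1-\alpha-o(1)$, there is a random function $t_k$ with
$c\le t_k'\le C$ and
\[
 |\hat\sigma_{ik}-t_k(V_{ik})|\le C\eta
 \qquad\text{for all $i>n$ with $V_i\in B$}.
\]
In particular, the scores resolve $V_k$ on $B$ to within $C\eta$.
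\end{theorem}

Ranking reduces the function $t_k$ to two constants.

\begin{corollary}[Uniform scale]\label{cor}
In case (ii) there are proxies $\widehat V_{ik}$ such that, with probability
at least $1-\alpha-o(1)$,
\[
 |\widehat V_{ik}-\beta_{k0}-\beta_{k1}V_{ik}|\le C(\eta+N^{-1/2})
\]
for all $k$ and all $i>n$ with $V_i\in B$. On this event the random pair
$(\beta_{k0},\beta_{k1})$ tends to $(0,1)$. It equals $(0,1)$ if
$\DD_k=[0,1]$.
\end{corollary}

\subsection{Lower bounds}

\begin{theorem}[Limits on resolution]\label{th-low}
Let Assumption \ref{as2} hold, and fix a factor $k$ and a box $B\subset\DD$.

(a) Suppose that the Fisher information of $F_\theta(\cdot|v)$ about $v_k$ is
bounded on $B$, uniformly in $\theta$. Let $N\to\infty$ with $\log N/D\to0$
and $D\le N^{2-\gamma}$ for some $\gamma>0$. There is $c>0$ such that, for any
scores, the probability of resolving $V_k$ on $B$ to within
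$c\sqrt{\log N/D}$ tends to zero. This holds even if the links and margins are
known.

(b) Suppose that one factor $k'$ immediately precedes $k$ in every $S_g$ that
contains $k$. Suppose that \eqref{eq-add} holds, that $\tau$ is $C^s$ and maps
onto $\R$, and that $\tau(V_k)$ has finite Fisher information for location.
Fix $\gamma>s/(2s+1)$, any group sizes as functions of $N$, and any countable
family of estimators. Then there is a model that satisfies Assumption
\ref{as2}, with the same pattern and the same links to $V_k,\ldots,V_p$, under
which every estimator in the family has
\[
 \liminf_{N\to\infty}\Pr\bigl(\text{its scores resolve $V_k$ on $B$ to within
 $N^{-\gamma}$}\bigr)\le\tfrac12 .
\]
\end{theorem}

\begin{remark}
The tuning constants in Theorem \ref{th-rate} can be taken rational, so all
their choices together form a countable family of estimators. If
$d\ge N\log N$ and $s\ge p$, then $\eta\le2N^{-1/2}$. Part (b) therefore shows
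that the conclusion of Theorem \ref{th-rate} can fail for an additive nested
factor without an edge, for our construction or any other. The condition on
$k'$ holds for all nested factors of bi-factor and hierarchical patterns.
\end{remark}

\subsection{Parametric families}

The next theorem concerns the true model only. The estimators make no use of
the parametric form.

\begin{theorem}[Common linking families]\label{th-fam}
(a) For each $g$ and $k\in S_g$, let the links belong to one of the Frank,
Clayton, Gumbel and BB1 families, with positive dependence. Let each $\Pi_g$
have a bounded density, supported on a compact subset of the open parameter
space. Then Assumption \ref{as2} holds for every $s$, the Fisher information
is bounded on boxes, and every factor has an edge or is not additive.

(b) Let all links be Gaussian. In each group let the loading vector have a
density, supported on a compact set of vectors with positive entries and
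Euclidean norm less than one. Then Assumption \ref{as2} holds for every $s$,
and every factor satisfies the conditions on $\tau$ in Theorem
\ref{th-low}(b).
\end{theorem}

In case (a), let the pattern be ordered, let $D\le Cd$, and let
$\log N\ll D\le N^{2-\gamma}$. Taking $s$ large in Theorem \ref{th-rate} gives
the resolution $C\sqrt{\log N/D}$ for every factor. By Theorem
\ref{th-low}(a), knowledge of the model would not improve this rate. Case (a)
includes both bi-factor simulation designs of \cite{FJ}.

\section{Sequential estimation with unknown linking copulas}\label{s-seq}

We now define the scores in Theorem \ref{th-rate}. Write $\|f\|_s$ for the
$C^{s-1,1}$ norm, the largest essential supremum of the derivatives of order
at most $s$. Put $b=\eta^{1/s}$. For boxes in $\DD$, write $B\Subset B'$ if
$B$ lies in the interior of $B'$ relative to $[0,1]^p$. If a step below has no
solution, all scores are set to zero.

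\textbf{Trimming.} For a fixed integer $n_0$, let
$\widehat T_{gi}=(\widehat M_g(i,a))_{a\le n_0}$. Given
$B\Subset B_1\Subset B'$ and $\rho_0>0$, let $I(B,B')$ consist of the rows
$i>n$ for which at least $\rho_0N$ rows $i'>n$ satisfy
\[
 \Vt_{i'}\in B_1,\qquad
 \max_g|\widehat T_{gi'}-\widehat T_{gi}|\le1/(2n_0).
\]

\textbf{Stage 2 (coordinates).} Fix $B\Subset B'\Subset B''$, and one group
$g(k)\in\Gamma_k$ for each $k$. Choose functions $f_g$ on $\R^{n_0}$,
$g\in\Gamma_k$, to minimize
\begin{equation}\label{eq-lp}
 \sum_i|\Vt_{ik}-f_{g(k)}(\widehat T_{g(k)i})|
 \quad\text{subject to}\quad
 \|f_g\|_s\le\Lambda,\quad
 |f_g(\widehat T_{gi})-f_{g(k)}(\widehat T_{g(k)i})|\le\Lambda\eta ,
\end{equation}
where $i$ ranges over $I(B',B'')$. Put $Z_{ik}=f_{g(k)}(\widehat T_{g(k)i})$.
If $k$ is not nested, its score is $\hat\sigma_{ik}=Z_{ik}$. The constraints
make $Z_{ik}$ a function of the factors in $A_k$ up to $O(\eta)$. Stage 1 only
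has to make this function increasing, and this needs no rate.

\textbf{Stage 3 (comparisons).} For $r\ge1$ let
\[
 e_{\theta r}(v,w)=\int F_\theta(u|w)^r\dd F_\theta(u|v).
\]
This is the probability that a draw at $v$ exceeds $r$ independent draws at
$w$. By a change of variable in \eqref{eq-model},
\begin{equation}\label{eq-cancel}
 \text{if $v_{<k}=w_{<k}$, then $e_{\theta r}(v,w)$ does not depend on these
 common coordinates.}
\end{equation}
With $\Pi=G^{-1}\sum_g\Pi_g$, define
\[
 K(v,w)=\int e_{\theta1}(v,w)\dd\Pi,\qquad
 J_r(v,w;v',w')=\int e_{\theta r}(v,w)\,e_{\theta r}(v',w')\dd\Pi .
\]
By allowing a different latent vector for each draw, we regard $J_r$ as a
function of $2r+2$ latent vectors. At a tuple of distinct rows it is the
probability of an event about their order within a column. We estimate it by
the frequency of that event over the columns, with weight $1/(Gd_g)$ in group
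$g$. Let $\widehat J_r$ be any function with $\|\widehat J_r\|_s\le\Lambda'$
whose value at $(Z_{i_1},\ldots,Z_{i_{2r+2}})$ is within $\Lambda'\eta$ of
this frequency, for all distinct rows $i_1,\ldots,i_{2r+2}\in I(B,B')$.
Repeating arguments gives $\widehat J_r$ as a function of four points. Define
$\widehat K$ in the same way from pairs of rows.

\textbf{Stage 4 (landmarks).} For $k=p,\ldots,1$ we define a function
$\hat\lambda_k$ on $\R^{k-1}$. Its purpose is to find, for every value $x$ of
$Z_{<k}$, the value of $Z_k$ that corresponds to one fixed level of $V_k$.
Write $[x,z]\in\R^p$ for the completion of $(x,z)\in\R^k$ by successive use of
$\hat\lambda_{k+1},\ldots,\hat\lambda_p$.
\begin{itemize}
\item If $k$ is not nested, put $\hat\lambda_k(x)=1/2$.

\item Let $k$ be nested with $0\in\DD_k$. Let $Q$ be the cube of side $b$ and
center $x+b\epsilon$, where $\epsilon_m=1$ if $x_m\le1/2$ and $\epsilon_m=-1$
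otherwise. Among polynomials $P$ of degree less than $s$, maximize $\int_QP$
subject to $P(Z_{i,<k})\le Z_{ik}$ for all $i\in I(B,B')$ with
$Z_{i,<k}\in Q$. Put $\hat\lambda_k(x)=P(x)$. An edge at $1$ is treated
symmetrically.

\item Otherwise fix $r$, two points $\xi^0,\xi'\in(0,1)^2$ and $\rho_1>0$. Let
$x^0=(1/2,\ldots,1/2)$. For $z\in\R^2$ put
\[
 \widehat H_x(z)=\Bigl(\widehat K([x,z_1],[x,z_2]),\
 \widehat J_r([x,z_1],[x,z_2];[x^0,\xi_1'],[x^0,\xi_2'])\Bigr).
\]
Minimize $|\widehat H_x(z)-\widehat H_{x^0}(\xi^0)|$ over a grid of mesh
$\eta$ in $\{|z-\xi^0|\le\rho_1\}$, and put $\hat\lambda_k(x)=z_2$.
\end{itemize}
The score for a nested factor compares a row with its landmark:
\begin{equation}\label{eq-score}
 \hat\sigma_{ik}=\widehat K\bigl([Z_{i,<k},Z_{ik}],\,
 [Z_{i,<k},\hat\lambda_k(Z_{i,<k})]\bigr).
\end{equation}

\section{Discussion and further research}\label{s-disc}

Under Assumption \ref{as1}, the suggestion in \cite{FJ} that proxies extend to
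overlapping groups is correct for exactly the separating patterns, and the
linking families need not be known. For the four non-Gaussian families in
Theorem \ref{th-fam}, the local rate of convergence is the same as with a
known model, in the range of $D$ stated there. The Gaussian model is the
customary first approximation, but for group factors with unknown global links
it is the harder case. Several questions remain.

(a) Stage 1 has no free constants. Stages 2--4 show which rates are
attainable, but we give no data-driven choice of their constants and have not
studied them numerically.

(b) For an additive nested factor without an edge we prove consistency and a
lower bound, but not a matching upper bound. Rates for rows with extreme
latent values, and for the two constants in Corollary \ref{cor}, would need
further conditions on the tails.

(c) We take the pattern as known and assume conditional independence. Unknown
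groups and residual dependence are not covered.

\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{0}
\section*{Appendices}

\section{Derivations for the parametric families}

\begin{proof}[Proof of Theorem \ref{th-fam}]
(a) The families are Archimedean, so $h(u|v)=\psi'(t+y)/\psi'(t)$ with
$t=\psi^{-1}(v)$ and $y=\psi^{-1}(u)$. For $\vartheta>0$ and $\delta>1$, the
Clayton, Gumbel and BB1 generators are $(1+t)^{-1/\vartheta}$,
$\exp(-t^{1/\delta})$ and $(1+t^{1/\delta})^{-1/\vartheta}$. For Frank links,
\[
 \logit h(u|v)=-\vartheta v+
 \log\{(1-e^{-\vartheta u})/(e^{-\vartheta u}-e^{-\vartheta})\}.
\]
Take the domain of $v$ to be $[0,1]$ for Frank, $(0,1]$ for Clayton, and
$(0,1)$ otherwise. On this domain, for $0<u<1$, $h$ is analytic in $(u,v)$ and
the parameters, and $\p_uh>0>\p_vh$. We verify the conditions for each group
on the product of its own domains. They then hold when $\DD_k$ is the
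intersection of the domains over $g\in\Gamma_k$.

\emph{Smoothness.} Let $A$ denote a function that is analytic near zero in the
displayed arguments, jointly with $v$ and the parameters. As $u\to1$,
\[
 \logit h=-\delta\log(1-u)+A\{1-u,(1-u)^\delta\},
\]
with $\delta=1$ for Frank and Clayton. As $u\to0$, with $\ell=-\log u$,
\[
 -\log h=\begin{cases}
 \ell+A(u)&\text{Frank},\\
 (1+\vartheta)\ell+A(u^\vartheta)&\text{Clayton},\\
 \ell+(\delta-1)\log\ell+A(\ell^{1-\delta},\ell^{-\delta})&\text{Gumbel},\\
 (1+\vartheta\delta)\ell+A(u^\vartheta,u^{\vartheta\delta})&\text{BB1}.
 \end{cases}
\]
Regard $\logit h$ as a function of $x=\logit u$ and $v$. These expansions show
that each of its derivatives of positive order is bounded, and that its
$x$-derivative is bounded below by a positive constant. The bounds are uniform
in $x\in\R$ and in compact sets of $v$ and parameters. Both properties pass to
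compositions, and hence to $\logit F_\theta$. On the $x$-scale, each
$v$-derivative of the conditional density is therefore bounded by
$Ce^{-c|x|}$, and the score function is bounded. This gives Assumption
\ref{as2}(a) and the bound on the Fisher information.

\emph{Injectivity and rank.} Suppose that $\mu_g(v)=\mu_g(w)$. For each $u$,
the analytic function $\theta\mapsto F_\theta(u|v)-F_\theta(u|w)$ vanishes on
a set of positive measure, and so on the whole connected parameter space. Let
all links except the one to $V_k$ tend to independence. They converge to the
identity, locally uniformly with their first derivatives. We obtain
$h_{\theta k}(u|v_k)=h_{\theta k}(u|w_k)$, so $v_k=w_k$. The same argument
shows that $\sum_kc_k\,\p\mu_g/\p v_k=0$ implies $c_k=0$ for all $k$.

\emph{Weak limits.} Let $\mu_g(v^m)\to\mu_g(v)$ weakly, and pass to a
subsequence with $v^m\to w\in[0,1]^p$. If $w_{S_g}$ is in the domain, then
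$w_{S_g}=v_{S_g}$ by continuity and injectivity. Otherwise let $k$ be the
first index in $S_g$ for which $w_k$ is an excluded end. Near such an end,
uniformly in compact sets of $u$ and parameters,
\[
 \logit h(u|v)=O(1)+\begin{cases}
 (\delta-1)\log(-\log v)&\text{Gumbel, both ends},\\
 (\delta-1)\log(1-v)&\text{BB1, }v\to1,\\
 -\vartheta\delta\log v&\text{BB1, and Clayton with $\delta=1$, }v\to0 .
 \end{cases}
\]
Write the leading term at $v_k^m$ as $a(\theta_k)L_m$, where $\theta_k$ is the
parameter of link $k$ and $|L_m|\to\infty$. Fix $0<u<u'<1$. The earlier links
keep $u$ and $u'$ in a compact subset of $(0,1)$. Hence
\[
 F_\theta(u'|v^m)-F_\theta(u|v^m)\le\Pr\{|E_m-a(\theta_k)L_m|\le C\},
\]
where the law of $E_m$ is determined by the later links. Since $\Pi_g$ has a
bounded density, integrating first over $\theta_k$ shows that the mean of the
left side is $O(1/|L_m|)$. So $\int F_\theta(u|v)\dd\Pi_g$ is constant in $u$.
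This contradicts strict monotonicity.

\emph{Edges and additivity.} A factor with only Frank and Clayton links has an
edge at $1$. Suppose that a Gumbel or BB1 link satisfies \eqref{eq-add}. Its
level curves have slope $q'(u)/\tau'(v)$, so $\p_vh/\p_uh$ is a function of
$u$ times a function of $v$. Put $\varrho=-\psi'/\psi''$. Then
$-\p_th/\p_yh=\{\varrho(t+y)-\varrho(t)\}/\varrho(t)$. Hence $\varrho'(t+y)$
is a function of $t$ times a function of $y$, which gives
$\varrho'(t)=c_1e^{c_2t}$. For the two families, $t/\varrho(t)$ equals
\[
 1-\frac1\delta+\frac{t^{1/\delta}}\delta
 \qquad\text{and}\qquad
 1-\frac1\delta+\frac{1+\vartheta}{\vartheta\delta}\,
 \frac{t^{1/\delta}}{1+t^{1/\delta}} .
\]
Thus $\varrho(0+)=0$, $\varrho$ is unbounded, and $\varrho(t)/t$ is bounded
and not constant. No value of $c_2$ is compatible with these facts.

(b) With loading vector $a$ and $w_k=\Phi^{-1}(v_k)$, the normal score is
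$N(a^Tw,1-a^Ta)$. Smoothness on $\DD=(0,1)^p$ is clear. Injectivity and rank
follow because $a$ has a density. If $|w^m|\to\infty$ along a convergent
direction, then $|a^Tw^m|\to\infty$ for almost all $a$, so any weak limit is
constant in $u$. Finally, $\tau(V_k)$ is standard normal.
\end{proof}

\section{Main proofs}

\subsection{Proof of Theorem \ref{th-cons}}

For $x\in\R^N$ let $\|x\|_N=N^{-1}\sum_i|x_i|$. We identify a function
$\varphi$ with the vector $(\varphi(V_i))$. Write $\e_S\varphi$ for the
integral of $\varphi$ over the coordinates outside $S$, so that
$\e_S\e_{S'}=\e_{S\cap S'}$.

The Dvoretzky--Kiefer--Wolfowitz inequality gives
$\e\max_i|R_{ij}-U_{ij}|\le2N^{-1/2}$. Given the latent vectors, the columns
of $(U_{ij})$ in one group are independent and identically distributed. Hence,
for $i\ne a$,
\begin{equation}\label{eq-mean}
 \e|\widehat M_g(i,a)-M_g(V_i,V_a)|+\e|Y_i-y(V_i)|\le C\min(N,d)^{-1/2},
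\end{equation}
where $y(v)=\iint\{1-F_\theta(u|v)\}\dd u\dd\Pi$. The function $y$ is strictly
increasing in each coordinate.

\begin{lemma}\label{lem-cell}
Let $\Gamma$ be a set of groups and $S=\bigcup_{g\in\Gamma}S_g$. For
measurable $\varphi$ with values in $[0,1]$,
$\e\|\widehat P_\Gamma\varphi-\e_S\varphi\|_N\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal F_n$ be the $\sigma$-field on $(0,1)^p$ generated by the ideal
cells $\lfloor2^n\{M_g(v,V_a)+\varsigma\}\rfloor$, for $a\le n$ and
$g\in\Gamma$. These $\sigma$-fields increase with $n$. Almost surely, the
infinite sequence $\mu_g(V_a)$ is dense in the support of the law of
$\mu_g(V)$. Inner products with this sequence then separate the points of the
support. By Assumption \ref{as1}(c), the ideal cells separate the values of
$v_S$ on a Borel set of full measure. So they generate $\sigma(v_S)$ up to
null sets. By martingale convergence,
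$\varphi_n=\e(\varphi|\mathcal F_n)\to\e_S\varphi$ in $L^1$.

The rows $i>n$ are independent of the anchors. Average $\varphi$ over these
rows within ideal classes. A class with $m$ rows contributes an expected total
error of at most $m^{1/2}$ relative to $\varphi_n$. There are at most
$(2^n+1)^{nG}=o(N)$ classes, so by the Cauchy--Schwarz inequality the total is
$o(N)$.

Because of the random shift and \eqref{eq-mean}, the probability that a row
$i>n$ is not in its ideal cells is at most $Cn2^n\min(N,d)^{-1/2}=o(1)$.
Moving one row to another class changes the vector of class averages by at most
$3$ in $\ell^1$ norm. The misplaced rows and the $n$ anchors therefore
contribute $o(N)$ in expectation.
\end{proof}

Let the pattern be separating and put $y_k=\e_{A_k}y$. Each
$\widehat P_\Gamma$ is a contraction for $\|\cdot\|_N$. So \eqref{eq-mean} and
repeated use of Lemma \ref{lem-cell} give
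$\e\|\widehat Y_{\cdot k}-y_k\|_N\to0$.

Let $S=\bigcup_{g\notin\Gamma_k}S_g$, so that $k\notin S$. If
$k'\in A_k\setminus\{k\}$, then $\Gamma_{k'}$ strictly contains $\Gamma_k$,
and so $k'\in S$. Since $y_k$ is strictly increasing in $v_k$, the conditional
cdf $H(x|v)=(\e_S1\{y_k\le x\})(v)$ is continuous in $x$ and satisfies
$H(y_k(v)|v)=v_k$.

Put $\widehat H_i(x)=(\widehat P_{\Gamma_k^c}1\{\widehat Y_{\cdot k}\le
x\})_i$, so that $\Vt_{ik}=\widehat H_i(\widehat Y_{ik})$. As $y_k(V)$ has no
atoms, Lemma \ref{lem-cell} and the contraction property give
$\e\|\widehat H_\cdot(x)-H(x|\cdot)\|_N\to0$ for each $x$. Let
$\omega(v,\cdot)$ be the modulus of continuity of $H(\cdot|v)$. For any
integer $m\ge1$, monotonicity in $x$ gives
\[
 |\Vt_{ik}-V_{ik}|\le\sum_{l=0}^m|\widehat H_i(l/m)-H(l/m\,|\,V_i)|
 +2\omega(V_i,1/m)+1\{|\widehat Y_{ik}-y_k(V_i)|>1/m\}.
\]
Average over $i$, take expectations, and let $N,d\to\infty$ and then
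$m\to\infty$. This proves consistency.

Now let $\Gamma_k=\Gamma_{k'}$ with $k\ne k'$, and take a Gaussian model as in
Theorem \ref{th-fam}(b). Rotate the pair $(\Phi^{-1}(V_k),\Phi^{-1}(V_{k'}))$
and the corresponding pairs of loadings through the same small angle. The
data, the pattern and Assumption \ref{as1} are preserved, but $V_k$ changes.
No estimator is consistent for both models. \qed

\subsection{Lemmas for Theorem \ref{th-rate}}

We use the Whitney extension theorem in the following form: a function on a
box extends to Euclidean space with its $\|\cdot\|_s$ norm increased by at
most a constant factor \cite[Chapter VI]{Stein}. We also use the equivalence
of norms on polynomials $P$ of degree less than $s$. On a cube $Q$ of side
$b$, with $\|P\|_Q=\max_Q|P|$, it gives
\begin{equation}\label{eq-poly}
 \max_Q|\nabla P|\le C\|P\|_Q/b,\qquad
 \|P\|_Q\le C\,{\rm vol}(Q)^{-1}\int_Q|P| .
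\end{equation}
It also gives $|P|\le C\|P\|_Q$ within distance $b$ of $Q$.

\begin{lemma}\label{lem-app}
Let $\|\varphi\|_s\le L$ on a box $B$. The constants $C$ below depend only on
$B$, $L$, $s$ and the dimensions.

(a) Let $T:B\to\R^m$ satisfy $\|T\|_s\le L$ and $|T(v)-T(w)|\ge|v-w|/L$. Then
$\varphi=f\circ T$ for some $f$ on $\R^m$ with $\|f\|_s\le C$.

(b) There is $c_0>0$ such that, for small $\eta$, if $|\varphi|\le L\eta$ on a
set that meets every subcube of $B$ of side $c_0b$, then $|\varphi|\le C\eta$
on $B$.
\end{lemma}

\begin{proof}
(a) Extend $T$ and $\varphi$. For $v^0\in B$ the Jacobian of $T$ at $v^0$ has
a left inverse $A$ of bounded norm. By the inverse function theorem,
$A\circ T$ is invertible on a ball of fixed radius about $v^0$, with an
inverse of bounded $\|\cdot\|_s$ norm. Hence
$\varphi\circ(A\circ T)^{-1}\circ A$ is defined on a ball of fixed radius
about $T(v^0)$. If this radius is small, any $v\in B$ with $T(v)$ in the ball
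is close to $v^0$, so the function takes the value $\varphi(v)$ at $T(v)$.
Combine a bounded number of these functions by a partition of unity.

(b) On a subcube $Q$ of side $b$, $\varphi$ is within $Cb^s=C\eta$ of a Taylor
polynomial $P$. By \eqref{eq-poly}, $|P|\ge\|P\|_Q/2$ on a subcube of side
$c_0b$. So $\|P\|_Q\le C\eta$.
\end{proof}

Chernoff's bound and a union bound over boxes with corners on a grid of mesh
$1/N$ show that, with probability tending to one,
\begin{equation}\label{eq-net}
 \tfrac12N\,{\rm vol}(Q)\le\#\{i>n:V_i\in Q\}\le2N\,{\rm vol}(Q)
\end{equation}
for all boxes $Q\subset[0,1]^p$ of volume at least $(\log N)^2/N$. Since
$Nb^p\ge Nb^{p-1}\eta\ge N^{1/(s+p)}$, this covers all boxes of volume at
least $cb^{p-1}\eta$, and in particular all cubes of side $cb$.

\begin{lemma}\label{lem-trim}
Let $B\Subset B'$ and $\alpha>0$. For large $n_0$ and then small $\rho_0$, the
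following hold with probability at least $1-\alpha-o(1)$.

(a) There are functions $T_g$ of $v_{S_g}$ with
$|\widehat T_{gi}-T_g(V_i)|\le C\eta$ for all $i>n$. On $B'$ they satisfy
$\|T_g\|_s\le C$ and $|T_g(v)-T_g(w)|\ge c|v_{S_g}-w_{S_g}|$.

(b) The set $I(B,B')$ contains all rows $i>n$ with $V_i\in B$, and no row with
$V_i\notin B'$.
\end{lemma}

\begin{proof}
Take $B_1\Subset B_2\Subset B'$, and put $T^m_g(v)=(M_g(v,V_a))_{a\le m}$. We
claim that almost surely, for all large $m$,
\begin{align}
 |T^m_g(v)-T^m_g(w)|&\ge|v_{S_g}-w_{S_g}|/m
 &&\text{for all $g$ and }v,w\in B',\label{eq-emb}\\
 \max_g|T^m_g(v)-T^m_g(w)|&\ge1/m
 &&\text{for }v\in B_2,\ w\in\DD\setminus B'.\label{eq-sep}
\end{align}
Almost surely the $\mu_g(V_a)$ have the same closed linear span as
$\mu_g(\DD)$. Suppose that \eqref{eq-emb} fails along a sequence $v^m,w^m$.
Then the bounded quotients
$\{\mu_g(v^m)-\mu_g(w^m)\}/|v^m_{S_g}-w^m_{S_g}|$ tend weakly to zero. A
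subsequence converges in norm to a difference quotient or to a directional
derivative of $\mu_g$, and neither can be zero. If \eqref{eq-sep} fails along
a sequence, we may assume $v^m\to v\in B_2$. Then $\mu_g(w^m)\to\mu_g(v)$
weakly for all $g$, so $w^m\to v$. This contradicts $B_2\Subset B'$. Fix $n_0$
so that both inequalities hold for $m=n_0$ with probability at least
$1-\alpha$.

(a) Let $\bar F_\theta=N^{-1}\sum_iF_\theta(\cdot|V_i)$, and let $T_g(v)$ have
the entries
\[
 \iint\{1-F_\theta(u|v)\}\{1-F_\theta(u|V_a)\}\dd\bar F_\theta(u)\dd\Pi_g,
 \qquad a\le n_0 .
\]
We have $\min(R_{ij},R_{aj})=N^{-1}\sum_{i'}1\{U_{i'j}\le\min(U_{ij},U_{aj})\}$.
So, given the latent vectors, the mean of $\widehat T_{gi}$ is within $2/N$ of
$T_g(V_i)$. Hoeffding's inequality and a union bound give the error $C\eta$.
Assumption \ref{as2}(a) bounds $\|T_g\|_s$ and $\|T_g^{n_0}\|_s$ on $B'$. The
integrand is monotone in $u$, so on all of $\DD$,
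\[
 |T_g-T^{n_0}_g|\le\int\sup_u|\bar F_\theta(u)-u|\dd\Pi_g=O_p(N^{-1/2}).
\]
The last step holds because $\bar F_\theta$ is the conditional mean of a
uniform empirical cdf. Sets bounded in $\|\cdot\|_s$ are relatively compact in
$C^1(B')$. Hence $T_g-T_g^{n_0}\to0$ in $C^1(B')$, and \eqref{eq-emb} gives
the lower bound.

(b) Fix a small $\epsilon>0$. By Theorem \ref{th-cons}, only $o_p(N)$ rows
have $|\Vt_{i'}-V_{i'}|>\epsilon$. Let $V_i\in B$. By \eqref{eq-net}, at least
$2\rho_0N$ rows have $|V_{i'}-V_i|\le\epsilon$, if $\rho_0$ is small. Apart
from the exceptional rows, they meet both conditions in the definition of
$I(B,B')$. Now let $V_i\notin B'$. By \eqref{eq-sep}, a row that meets the
second condition has $V_{i'}\notin B_2$. It can meet the first condition only
if it is exceptional.
\end{proof}

For the next lemma fix $k$ and values $\lambda_{k'}\in\DD_{k'}$ for $k'>k$.
For $\xi\in(0,1)^2$, write $e_{\theta r}(\xi)$ for $e_{\theta r}$ at the
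points $(x,\xi_1,\lambda_{>k})$ and $(x,\xi_2,\lambda_{>k})$. By
\eqref{eq-cancel} it does not depend on $x$. Put
\begin{equation}\label{eq-H}
 \kappa(\xi)=\int e_{\theta1}(\xi)\dd\Pi,\qquad
 H(\xi)=\Bigl(\kappa(\xi),\int e_{\theta r}(\xi)e_{\theta r}(\xi')\dd\Pi\Bigr).
\end{equation}

\begin{lemma}\label{lem-rigid}
If factor $k$ is not additive, there are $r$, $\xi'$ and $\xi^0$ such that the
Jacobian of $H$ at $\xi^0$ is nonsingular.
\end{lemma}

\begin{proof}
We have $K(v,w)=\iint F_\theta(u|w)\dd F_\theta(u|v)\dd\Pi=1-K(w,v)$. So
Assumption \ref{as2}(a) gives
\begin{equation}\label{eq-mono}
 \p K/\p v_k>0>\p K/\p w_k\qquad\text{on }\DD\times\DD .
\end{equation}
Hence $\rho=-\p_2\kappa/\p_1\kappa$ is positive and continuous. Consider
$\Delta_r(\xi)=\p_2e_{\cdot r}(\xi)+\rho(\xi)\p_1e_{\cdot r}(\xi)$ as an
element of $L^2(\Pi)$. The Jacobian determinant of $H$ equals
$\p_1\kappa(\xi)\langle\Delta_r(\xi),e_{\cdot r}(\xi')\rangle$. The vector
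$\Delta_r(\xi)$ lies in the closed span of the $e_{\cdot r}(\xi')$. So if all
the determinants vanish, then $\Delta_r(\xi)=0$ for all $r$ and $\xi$. By
continuity in $\xi$, this holds simultaneously for all $r$ and $\xi$ outside
one null set of labels. We show that $k$ is then additive.

Fix a label outside this null set, from a group in $\Gamma_k$. Fix $x$, write
$F_z=F_\theta(\cdot|x,z,\lambda_{>k})$, and let $\dot F_z=\p F_z/\p z$. The
function $\dot F_z(u)$ is jointly continuous and of bounded variation in $u$.
It is negative on $(0,1)$ and zero at both ends. For $\xi=(y,z)$,
differentiation and integration by parts give
\[
 \p_2e_{\theta r}=r\int F_z^{r-1}\dot F_z\dd F_y,\qquad
 \p_1e_{\theta r}=-r\int F_z^{r-1}\dot F_y\dd F_z .
\]
Polynomials in $F_z$ are dense in $C[0,1]$. Therefore
$\dot F_z\dd F_y=\rho(y,z)\dot F_y\dd F_z$ as measures.

Fix $y=1/2$. Define $q$ by $\mathrm{d}q=-\mathrm{d}F_y/\dot F_y$, and $\tau$
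by $\tau'(z)=\rho(y,z)$. The function $\tau$ does not depend on $\theta$. The
identity of measures becomes
$\mathrm{d}F_z=-\{\dot F_z/\tau'(z)\}\dd q$. In the coordinates
$(q(u),\tau(z))$, which range over a rectangle, $F_z(u)$ is thus $C^1$ and
satisfies $\p_qF+\p_\tau F=0$. It is therefore a function of $q(u)-\tau(z)$.
The links before and after $k$ are fixed homeomorphisms, and removing them
gives \eqref{eq-add}.
\end{proof}

\subsection{Proof of Theorem \ref{th-rate}}

In case (ii), first choose nominal landmarks $\lambda_p,\ldots,\lambda_1$ in
this order. Put $\lambda_k=1/2$ if $k$ is not nested. If $k$ is nested and has
an edge, let $\lambda_k$ be that edge. Otherwise take $r,\xi',\xi^0$ from
Lemma \ref{lem-rigid} and put $\lambda_k=\xi_2^0$. In the last case choose
$\rho_1$ so that $H$ is bi-Lipschitz on $\{|\xi-\xi^0|\le2\rho_1\}$.

Enlarge $B$ so that each side contains $1/2$ in its interior. In case (ii) let
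side $k$ also contain the edge used, or contain in its interior the
coordinates of $\xi'$ and of the square just chosen.

We work on the event where \eqref{eq-net} holds and Lemma \ref{lem-trim}
holds, with $\alpha/2$, for both $(B,B')$ and $(B',B'')$. We also require all
frequencies in Stage 3 to be within $C\eta$ of their conditional means given
the latent vectors. By Hoeffding's inequality, this last requirement fails
with probability $o(1)$. Removing a further event of probability $o(1)$, we
may treat $o_p(1)$ terms as $o(1)$.

\emph{Step 1: coordinates.} By Lemma \ref{lem-app}(a), there are $f_g$ of
bounded norm with $f_g(T_g(v))=v_k$ on $B''$, for $g\in\Gamma_k$. They are
feasible in \eqref{eq-lp} for large $\Lambda$. By Theorem \ref{th-cons}, the
minimum is therefore $o(N)$.

For a minimizer put $\varphi_g=f_g\circ T_g$. This is a function of $v_{S_g}$
with bounded $\|\cdot\|_s$ norm. The constraints give
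$|\varphi_g-\varphi_{g(k)}|\le C\eta$ at all $V_i\in B'$ with $i>n$. By Lemma
\ref{lem-app}(b), the same holds throughout $B'$. Each $k'\notin A_k$ is
missing from some $S_g$ with $g\in\Gamma_k$. Changing $v_{k'}$ therefore
changes $\varphi_{g(k)}$ by at most $C\eta$. Let $\zeta_k$ be
$\varphi_{g(k)}$ with the coordinates outside $A_k$ set to $1/2$. Then
$\zeta_k$ depends only on $v_{A_k}$, and
\begin{equation}\label{eq-chart}
 \|\zeta_k\|_s\le C,\qquad
 |Z_{ik}-\zeta_k(V_i)|\le C\eta\quad\text{for $i>n$ with }V_i\in B'.
\end{equation}
The bound on the minimum gives $\sum|\zeta_k(V_i)-V_{ik}|=o(N)$, with the sum
over these rows. As $\zeta_k$ is Lipschitz, \eqref{eq-net} shows that
$\zeta_k(v)-v_k\to0$ uniformly on $B'$. By compactness,
$\zeta=(\zeta_1,\ldots,\zeta_p)$ tends to the identity in $C^1(B')$.

For a factor that is not nested, take $t_k=\zeta_k$. This proves case (i).
From now on assume (ii), so that $\zeta_k$ depends only on $v_{\le k}$.

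\emph{Step 2: comparisons.} Say that $x\in\R^m$ \emph{represents} a point $v$
in the product of the first $m$ sides of $B$ if
$|x-\zeta_{\le m}(v)|\le C\eta$. The constant is allowed to grow a bounded
number of times.

By Assumption \ref{as2}(a), $K$ and $J_r$ have bounded $\|\cdot\|_s$ norms on
powers of $B'$. Lemma \ref{lem-app}(a), applied to products of copies of
$\zeta$, shows that $\widehat K$ and $\widehat J_r$ exist for large
$\Lambda'$. By \eqref{eq-net}, tuples of distinct rows meet every cube of side
$c_0b$ in a power of $B$. Lemma \ref{lem-app}(b) then shows that
$\widehat K(\zeta(v),\zeta(w))=K(v,w)+O(\eta)$ on $B\times B$, and likewise
for $\widehat J_r$. The fitted functions are Lipschitz. So, when evaluated at
representatives of points of $B$, they are within $C\eta$ of $K$ and $J_r$ at
those points.

\emph{Step 3: landmarks.} We prove the following by downward induction on $k$.
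There is a random $\lambda_k^*=\lambda_k+o(1)$, not depending on $x$, such
that
\begin{equation}\label{eq-land}
 \text{if $x\in\R^{k-1}$ represents $v$, then $(x,\hat\lambda_k(x))$
 represents $(v,\lambda_k^*)$.}
\end{equation}

If $k$ is not nested, take $\lambda_k^*=\zeta_k^{-1}(1/2)$.

If $k$ is nested with an edge, say at $0$, take $\lambda_k^*=0$. By Lemma
\ref{lem-app}(a), there is $f$ of bounded norm with
$f(\zeta_{<k}(w))=\zeta_k(w,0)$ on the first $k-1$ sides of $B'$. Let $P^*$ be
the Taylor polynomial of $f$ at $x$, lowered by a large multiple of $\eta$. By
\eqref{eq-chart} and the monotonicity of $\zeta_k$ in $v_k$, all rows in the
constraints satisfy
\[
 0\le Z_{ik}-P^*(Z_{i,<k})\le C(\eta+V_{ik}).
\]
In particular $P^*$ is feasible. Let $P$ be feasible with
$\int_QP\ge\int_QP^*$, and put $\Delta=P-P^*$. Since $\int_Q\Delta\ge0$, the
positive part of $\Delta$ accounts for at least half of $\int_Q|\Delta|$. By
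\eqref{eq-poly}, $\Delta\ge c\|\Delta\|_Q$ on a subcube $Q'$ of side $cb$.

The map $\zeta_{<k}$ is triangular, its Jacobian tends to the identity, and
$\eta=o(b)$. Solving one coordinate at a time, each $x'\in Q$ is the image of
a point $v+(x'-x)+o(b)$. This point lies in the first $k-1$ sides of $B$, by
the choice of $\epsilon$. So \eqref{eq-net} supplies a row with $V_i\in B$,
$Z_{i,<k}\in Q'$ and $V_{ik}\le\eta$. Its constraint gives
$\|\Delta\|_Q\le C\eta$. Hence the maximum is attained, and
$P(x)=f(x)+O(\eta)=\zeta_k(v,0)+O(\eta)$. This is \eqref{eq-land}.

In the remaining case let $\chi_v$ be the inverse of $\zeta_k(v,\cdot)$,
applied to pairs coordinatewise. It tends to the identity in $C^1$, uniformly
in $v$. By the induction hypothesis, $[x,z]$ represents
$(v,\chi_v(z),\lambda^*_{>k})$. The point $x^0$ represents some $v^0$. Let
$H^*$ be the map \eqref{eq-H} with $\lambda_{>k}$ and $\xi'$ replaced by
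$\lambda^*_{>k}$ and $\chi_{v^0}(\xi')$. By Step 2 and the cancellation
\eqref{eq-cancel},
\[
 \widehat H_x(z)=H^*(\chi_v(z))+O(\eta)\qquad\text{for }|z-\xi^0|\le\rho_1 .
\]
The map $H^*$ is the same for all $x$. It tends to $H$ in $C^1$, so it is
uniformly bi-Lipschitz on $\{|\xi-\xi^0|\le2\rho_1\}$. At the grid point
nearest to $\chi_v^{-1}(\chi_{v^0}(\xi^0))$ the criterion is $O(\eta)$. The
minimizer $z$ therefore satisfies $\chi_v(z)=\chi_{v^0}(\xi^0)+O(\eta)$. This
proves \eqref{eq-land} with $\lambda_k^*=\chi_{v^0}(\xi^0_2)$.

\emph{Step 4: scores.} Let $i>n$ and $V_i\in B$. By \eqref{eq-chart} and
\eqref{eq-land}, the two arguments in \eqref{eq-score} represent
$(V_{i,<k},V_{ik},\lambda^*_{>k})$ and
$(V_{i,<k},\lambda_k^*,\lambda^*_{>k})$. By \eqref{eq-cancel}, the function
\[
 t_k(y)=K\bigl((v,y,\lambda^*_{>k}),(v,\lambda^*_k,\lambda^*_{>k})\bigr)
\]
does not depend on $v$. Step 2 gives $\hat\sigma_{ik}=t_k(V_{ik})+O(\eta)$.
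Finally, $c\le t_k'\le C$ by \eqref{eq-mono} and the compactness of $B$. \qed

\subsection{Proof of Corollary \ref{cor}}

Take boxes $B\Subset B_0\Subset B_1\Subset B_2$, where side $k$ of $B_0$ is
$[0,1]$ whenever $\DD_k=[0,1]$. Apply Theorem \ref{th-rate} on $B_2$, and let
$I=I(B_1,B_2)$. On $I$ we have $Z_i=V_i+o(1)$ uniformly.

For each end point $u\in(0,1)$ of side $k$ of $B_0$, use as a threshold the
score $\hat\sigma_{ik}$ of the row in $I$ whose $Z_{ik}$ is nearest to $u$.
End points $0$ and $1$ get no threshold. Keep the rows of $I$ whose scores
respect all thresholds. Apart from rows within $C\eta$ of its faces, these are
exactly the rows $i>n$ in a random box $B^*$, and $B^*$ tends to $B_0$.

The empirical measure of the $V_i$ differs from Lebesgue measure by
$O_p(N^{-1/2})$, uniformly over boxes. Let $[u_0^*,u_1^*]$ be side $k$ of
$B^*$. The normalized rank of $\hat\sigma_{ik}$ among the rows kept is then
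$(V_{ik}-u_0^*)/(u_1^*-u_0^*)+O_p(\eta+N^{-1/2})$, uniformly in $i$. Map it
affinely onto side $k$ of $B_0$ to obtain $\widehat V_{ik}$. \qed

\subsection{Proof of Theorem \ref{th-low}}

(a) Put $\delta=c_1\sqrt{\log N/D}$, so that $\delta\to0$ and
$N\delta\ge N^{\gamma/2}$ for large $N$. Cut side $k$ of $B$ into intervals of
length $\delta$, and take them in consecutive triples. Among the rows $i>n$
with $V_i\in B$, match as many as possible of those in the first interval of
each triple with those in the third. Use a rule that depends only on the set
of values $V_{ik}$. By \eqref{eq-net}, with probability tending to one there
are at least $cN$ pairs. Their gaps lie in $[\delta,3\delta]$.

Reveal the links, the margins, the pairs and all latent values, except for the
assignment of the two values of $V_k$ within each pair. By symmetry these
assignments are independent fair coins. The bound on the Fisher information
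shows that the two possible laws of the data of a pair have Hellinger affinity
at least $(1-C\delta^2)^{2D}$. The Bayes error is at least a quarter of the
squared affinity \cite[Chapter 2]{Tsy}, and so at least $N^{-1/2}$ if $c_1$ is
small. The pairs are independent. Hence the probability of ordering all of
them correctly is at most $(1-N^{-1/2})^{cN}\to0$.

(b) \emph{Perturbed models.} Let $f$ be a nondecreasing $C^s$ function on
$[0,1]$. Let $\Theta(v)$ be $v$ with $v_k$ replaced by
$\tau^{-1}\{\tau(v_k)+f(v_{k'})\}$. Generate the data from the cdfs
$F_\theta(\cdot|\Theta(V_i))$. We check that this is a model of the required
kind, with latent vectors $V_i$.

Since $\tau$ is onto, $q_\theta$ maps onto $\R$ and $\DD_k=(0,1)$. By
\eqref{eq-add}, replacing $v$ by $\Theta(v)$ in \eqref{eq-model} is the same,
in the groups of $\Gamma_k$, as replacing $h_{\theta k'}(u|v_{k'})$ by
\[
 q_\theta^{-1}\{q_\theta(h_{\theta k'}(u|v_{k'}))-f(v_{k'})\}.
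\]
This is an increasing homeomorphism in $u$ and is strictly decreasing in
$v_{k'}$. Denote the maps in the resulting composition by
$\tilde h_1,\ldots,\tilde h_m$. Put $L_{m+1}(u)=u$, and for $l=m,\ldots,1$
define
\[
 L_l(u)=\int_0^1L_{l+1}(\tilde h_l(u|v))\dd v,\qquad
 h_l^*(\cdot|v)=L_{l+1}\circ\tilde h_l(\cdot|v)\circ L_l^{-1}.
\]
Then $\int_0^1h_l^*(u|v)\dd v=u$, so each $h_l^*$ is the conditional cdf of a
copula, and it satisfies Assumption \ref{as1}(b). The links from $V_k$ onward
are unchanged. The composition of the $h_l^*$ is
$F_\theta(L_1^{-1}(\cdot)|\Theta(v))$, and $L_1$ is absorbed into the margin.

The map $\Theta$ is a $C^s$ diffeomorphism of $\DD$ with nonnegative partial
derivatives, and it restricts to a diffeomorphism of the coordinates in each
$S_g$. The law of $\Theta(V)$ is equivalent to Lebesgue measure. Hence
$\mathrm{d}L_1$ is equivalent to $\mathrm{d}u$, and the change of margin
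preserves weak convergence of uniformly bounded functions. It also preserves
total variation norms. So Assumption \ref{as2} continues to hold.

\emph{A family of perturbations.} In a compact part of the interior of side
$k'$ of $B$, take disjoint intervals $I_m$ of lengths $b_m=c2^{-m}$. Let $f_m$
be a rescaled copy of one smooth bump, supported in $I_m$ and equal to its
maximum $\delta_m=c_2b_m^s/m$ on the middle third. For
$\omega\in\{0,1\}^{\mathbb N}$ put $f_\omega(v)=v+\sum_m\omega_mf_m(v)$. This
function is $C^s$, and it is increasing if $c_2$ is small. Let
$N_m=\lceil m\,b_m^{-2s-1}\rceil$. Let $\omega^{(m)}$ be $\omega$ with its
$m$th entry switched.

For each row put $\Xi=\tau(V_k)+f_\omega(V_{k'})$. Given $\Xi$ and the other
$p-1$ factors for all rows, the law of the data does not depend on $\omega$.
Under $\omega$ and $\omega^{(m)}$, the laws of these variables for one row
have squared Hellinger distance at most $Cb_m\delta_m^2$, by the finite Fisher
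information. Since $N_mb_m\delta_m^2=O(1/m)$, the total variation distance for
$N_m$ rows tends to zero, uniformly in $\omega$.

Let $\omega_m=0$. We have $N_mb_m\to\infty$ and $N_m\delta_m\to\infty$. So
with probability tending to one there are rows $i,i'>n$ in $B$, with $k$th
coordinates in the middle half of side $k$, such that
\[
 f_m(V_{ik'})=\delta_m,\qquad f_m(V_{i'k'})=0,\qquad
 \tau(V_{ik})-\tau(V_{i'k})\in[\delta_m/3,\,2\delta_m/3].
\]
Under $\omega^{(m)}$, the same values of $\Xi$ correspond to a difference in
$[-2\delta_m/3,-\delta_m/3]$, and both rows remain in $B$. Also
$N_m^{-\gamma}=o(\delta_m)$, because $\gamma(2s+1)>s$. The same scores
therefore cannot resolve $V_k$ to within $N_m^{-\gamma}$ under both models. If
$\pi_m(\omega)$ is the probability that a given estimator does so at sample
size $N_m$, then
\[
 \pi_m(\omega)+\pi_m(\omega^{(m)})\le1+o(1)\qquad\text{uniformly in }\omega .
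\]

\emph{Conclusion.} Give $\omega$ the law of independent fair coins. For
$\epsilon>0$ and an integer $m_0$, consider the set of $\omega$ with
$\pi_m(\omega)\ge1/2+\epsilon$ for all $m\ge m_0$. For large $m$ it is
disjoint from its image under $\omega\mapsto\omega^{(m)}$. A set of positive
probability meets this image for all large $m$, as approximation by a cylinder
set shows. So the set is null. Hence $\liminf_m\pi_m(\omega)\le1/2$ for almost
all $\omega$, and one $\omega$ serves for countably many estimators. \qed

\end{document}
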